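\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\QV}{\mathrm{QV}}
\newcommand{\Dr}{\mathrm{Dr}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Design of Experiments for Linear MDPs:\\ Any Horizon at the Contextual Bandit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic linear contextual bandit with $d$ features and $A$ actions, a well designed experiment yields an $\epsilon$-optimal policy from $\wt O(d\min\{d,\ln A\}/\epsilon^2)$ samples. We prove that the same number of episodes suffices when the single decision is replaced by $H$ steps of a stationary linear MDP with unknown dynamics and expected total reward at most one. There is an additive burn-in polynomial in $d$, and $H$ enters both terms only through logarithms. The rate is minimax optimal. The best previous horizon-free guarantee that we know of is $\wt O(d^{11}/\epsilon^2)$. The result is statistical: our algorithm is not computationally efficient.
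\end{abstract}

\section{Introduction}
A tutoring system, a text message program or a treatment plan acts on the same person many times, and each action changes the situation in which the next one is chosen. The cost of an experiment is usually the number of people enrolled. A designer therefore wants to know whether learning a long sequence of decisions takes more participants than learning a single one.

The single decision is well understood. \citet{zanette2021} run a reward-free \emph{planner} and then let a \emph{sampler} replay its policies without reacting to the data. Because the sampler's design is fixed, the sample size is linear in the dimension $d$ when the state-action space is small, and quadratic otherwise.

For $H$ decisions, \citet{jiang2018} asked whether a polynomial dependence on $H$ is necessary once the total reward is normalized. In tabular MDPs it is not, and the bandit rate is attained. In linear MDPs, the known bounds lose either a power of $H$ or a large power of $d$.

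\paragraph{Setting and goal}
We consider stationary linear MDPs, in which the mean reward and the transition probabilities are unknown linear functions of known features $\phi(s,a)\in\mathbb R^d$. The state space may be infinite. We assume no simulator and no coverage or reachability condition. The goal is to find an $\epsilon$-optimal policy from as few episodes as possible.

The difficulty is that the value function changes with the time left, so there are $H$ regression problems. Giving each one its own data multiplies the dimension by $H$. Pooling the data is not enough either, because the value function of one step can have a large variance on transitions collected at another.

\paragraph{Contributions}
\begin{itemize}
\item We show that $\wt O(d\min\{d,\ln A\}/\epsilon^2+d^{O(1)})$ episodes suffice. The leading term matches the contextual bandit lower bound for every number of actions.
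\item We split the $H$ value functions into pieces such that pieces of height $R$ have total variance $\wt O(R)$. A pooled estimator then makes all these pieces behave like one regression of dimension $\wt O(d/R)$, and the two factors cancel.
\item We give a horizon-free planner for linear MDPs. It rests on the fact that the \emph{logarithm} of an optimal value changes slowly with the time left.
\end{itemize}

\section{Related Work}
Designs for stochastic contexts were developed by \citet{ruan2021}, \citet{zanette2021} and \citet{zhang2021batch}. \citet{qiao2023} use experimental design to limit the number of deployments in linear MDPs, with bounds polynomial in $H$.

Linear MDPs were studied by \citet{jin2020}. When the dynamics vary with time, \citet{he2023} and \citet{agarwal2023} attain the minimax regret for large action sets. With rewards at most $1/H$ per step, this gives a leading term of $\wt O(d^2H/\epsilon^2)$ episodes.

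Horizon-free bounds for tabular MDPs began with \citet{wang2020}, and \citet{zhang2021mvp} reached the bandit rate. \citet{zhou2022} obtained an optimal bound for linear \emph{mixture} MDPs, where the whole model has $d$ parameters. The closest work is \citet{zhang2024}, which proves regret $\wt O(d^{5.5}\sqrt N+d^{6.5})$ over $N$ episodes of a stationary linear MDP. This converts to $\wt O(d^{11}/\epsilon^2)$ episodes. Their algorithm is also computationally inefficient. They control regret, which we do not.

We reuse several ideas.
\begin{itemize}
\item The planner and sampler pair is from \citet{zanette2021}.
\item \citet{zhang2024} showed that optimal values change slowly in the additive sense, and grouped the steps geometrically. Lemma~\ref{lem:smooth} is a multiplicative version of their bound.
\item Regressing a fixed reference and a small remainder follows \citet{azar2017} and \citet{zhang2020}.
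\item Our coarse regression uses an online form of $\ell_1$ Lewis weights \citep{cohen2015}. The sharp regression combines the weights of \citet{zhou2022} with clipped updates like those of \citet{zhang2021batch}.
\item Avoiding a small unknown set by random subsampling is familiar from fault-tolerant spanners \citep{dinitz2011}.
\end{itemize}

\section{Setup}
The state space is countable, which only serves to avoid measurability questions. Each state has at most $A$ actions, and we write $z=(s,a)$. The known features satisfy $\|\phi(z)\|\le1$. Playing $z$ produces a reward $\mathsf r\in[0,1]$ and a next state, drawn from a law that depends only on $z$, with
\[
\E[\mathsf r\mid z]=r(z)=\phi(z)^\top\theta,\qquad P(s'\mid z)=\phi(z)^\top\mu(s'),\qquad \|\theta\|\le B,\qquad \sum_{s'}\|\mu(s')\|\le B .
\]
Here $B\ge1$ is known. Episodes start at $s_1$ and last $H$ steps. From every state, every policy has expected $H$-step reward at most $1$.

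A \emph{model} is a pair $(\theta,\mu)$ satisfying these conditions. Quantities of a model $\wt\M$ or $\wh\M$ carry the same accent, and unaccented quantities are the true ones. A random initial context is covered by adding a start state with one extra feature and halving the rewards.

Each stage of the algorithm uses $N$ episodes. Given $\delta\in(0,1)$, let $\ell=\ln(8dHNB/\delta)$. The letter $C$ and the symbol $\lesssim$ refer to universal constants. The symbol $\p$ denotes a quantity $(d\ell)^C$ whose exponent may change between occurrences. We take $N$ so large that $\p\le N^{1/4}$ for each of these finitely many occurrences. A function class has \emph{size} $D$ if, for every $\varepsilon\in(0,1)$, it has a sup-norm $\varepsilon$-net with at most $(e^\ell/\varepsilon)^D$ elements.

At each state we keep only a subset of the actions whose features form a $1/(4BHN)$-net. This lowers the optimal value by at most $1/N$, so we may assume $\ln A\lesssim d\ell$.

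We also add an action \emph{wait}, which has feature $0$ and reward $0$, and leaves the state unchanged in every model. The other actions are \emph{real}. A policy that waits is executed by skipping those steps and finishing the episode arbitrarily. Rewards are nonnegative, so this cannot lower its value, and the optimal value is unchanged.

\subsection{Objective and Error Decomposition}
A \emph{bonus} is a sequence of functions $b_t(z)\ge0$ that vanish at wait. Its capped optimal value is
\[
W_t[b](s)=\max_a\min\{1,\ b_t(s,a)+PW_{t+1}[b](s,a)\},\qquad W_{H+1}[b]=0,\qquad \W[b]=W_1[b](s_1).
\]
The following facts hold by backward induction.
\begin{itemize}
\item $W_t\ge W_{t+1}$, and $W_t(s_t)$ is a supermartingale under every policy.
\item $\W$ is monotone and subadditive, and $\W[\kappa b]\le\kappa\W[b]$ for $\kappa\ge1$.
\item $\W$ is sandwiched as
\begin{equation}\label{eq:W}
\sup_\pi\E_\pi\min\Big\{1,\sum_tb_t(z_t)\Big\}\le\W[b]\le\sup_\pi\Pr\nolimits_\pi\big(\exists t:\ b_t(z_t)>0\big).
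\end{equation}
\end{itemize}
The optimal values are $V_t=W_t[r]$. We extend them to $t\le0$ by the same capped recursion, and put $V_t=0$ for $H<t\le\infty$.

Let $\wt\pi$ be greedy for a model $\wt\M$. By induction, $V_t-\wt V_t$ and $\wt V_t-V_t^{\wt\pi}$ are both at most $W_t[b]$ for the bonus $b_t=|r-\wt r+(P-\wt P)\wt V_{t+1}|$. Given reference functions $U_t$, put $q_t=r+PU_t$ and $\wt q_t=\wt r+\wt PU_t$. Then
\begin{equation}\label{eq:decomp}
V_1(s_1)-V_1^{\wt\pi}(s_1)\le2\W\big[|q_t-\wt q_t|\big]+2\W\big[|(P-\wt P)(\wt V_{t+1}-U_t)|\big].
\end{equation}
A coarse model will make the second term negligible. The experiment is designed for the first.

\section{Algorithms}
\paragraph{Planner}
Algorithm~\ref{alg:planner} repeatedly plays a policy that may collect the largest bonus. For each interval $T\subseteq[H]$ it keeps a matrix $\Lambda_T$, initially $B^{-2}I_d$. Each real transition at a time in $T$, with feature $\phi$, triggers the update
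\begin{equation}\label{eq:lewis}
\Lambda_T\leftarrow\Lambda_T+\phi\phi^\top/\|\phi\|_{\Lambda_T^{-1}} .
\end{equation}
A model is \emph{plausible} if it passes the three tests of Appendix~\ref{app:reg} on the current data. Every call starts with no data. We write \textsc{Cover} for the planner with bonus $b_t(z)=\|\phi(z)\|_{\Lambda_T^{-1}}$, where $T$ is the segment containing $t$.

\begin{algorithm}[H]
\caption{\textsc{Planner}}\label{alg:planner}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a partition of $[H]$ into intervals, called segments, and a bonus rule
\FOR{$k=1,\dots,N$}
\STATE Compute the bonus $b^k$ from the first $k-1$ episodes
\STATE Using terminal value $1/N$, choose a plausible model that maximizes $\wt W_1[b^k](s_1)$ to within $1/N$
\STATE Play its greedy policy $\pi^k$ for one episode
\ENDFOR
\RETURN $\pi^1,\dots,\pi^N$, the final bonus $b^{N+1}$, and the plausible models
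\end{algorithmic}
\end{algorithm}

\paragraph{Coarse model}
Split $[H]$ into $O(\ell)$ \emph{epochs}. The epoch starting at time $t_0$ has as its length the largest power of two not exceeding $\max\{1,(H+1-t_0)/8\}$. Split each epoch $G$ into \emph{blocks} of length $\max\{1,|G|/J\}$. Here $J\le\p$ is a power of two fixed in Appendix~\ref{app:coarse}.

Run \textsc{Cover} on the epochs and then on the blocks, and call the final bonuses $n_t$ and $n'_t$. Let $\mathcal M$ be the set of models plausible at the end of both calls, and pick any $\wh\M\in\mathcal M$.

\paragraph{Cells and pieces}
Halving an epoch $G$ repeatedly, down to its blocks, gives its \emph{dyadic intervals}. Let $I^+$ be the parent of $I$. Write $\overline V_I=|I|^{-1}\sum_{h\in I}\wh V_{h-1}$ and define
\[
L_I=\overline V_{I+2|I|},\qquad E_I=\overline V_{I-|I|}-L_I+1/J,\qquad \Delta_I=L_I-L_{I^+}+1/J,
\]
with the conventions $L_{G^+}=0$ and $E_{G^+}=2$. The function $E_I$ measures how much value a state loses as the clock passes through $I$. The reference is $U_t=L_I$ for the block $I$ containing $t$.

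For powers of two $1/J\le\rho\le R\le2$, the \emph{cell} $c=(I,\rho,R)$ is a set of pairs $(t,z)$ with $t\in I$ and $z$ real. It contains those for which $\wh PE_I(z)$ and $\wh PE_{I^+}(z)$, rounded up to powers of two, equal $\rho$ and $R$. Each pair lies in $O(\ell)$ cells.

Cells with the same epoch, $|I|$, $\rho$ and $R$ form a \emph{family}. There are $O(\ell^4)$ families, each made of at most $J$ disjoint cells. For $t\in I$, define a \emph{piece} and a set of \emph{typical} next states by
\[
F_{t,c}(\mathsf r,s')=\min\{U_t-L_{I^+},R\}(s')-\min\{U_t-L_I,\rho\}(s')+\mathsf r\,\mathbf 1\{I=G\},\qquad S_c=\{E_{I^+}\ge R/4\}.
\]

Each $g\in\{E_I,\Delta_I\}$ is an average of \emph{atoms} $g_0=\wh V_h-\wh V_{h'}+1/J$. The indices $h<h'$ range independently over the two averaging windows, with $h'=\infty$ for $\Delta_G$. Let $\kl(y,m)=y\ln(y/m)-y+m$, and let $\mathrm{ent}(g,z)$ be the average of $\wh P[\kl(g_0,\wh Pg_0(z))](z)$ over these atoms. For real $z$, the variance proxy is
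\[
v_t(z)=\frac1H+\wh r(z)+\sum_{I\ni t}\big(\mathrm{ent}(E_I,z)+\mathrm{ent}(\Delta_I,z)\big)+\p_1\sqrt N\,n_t(z),
\]
where $\p_1$ is a sufficiently large power of $d\ell$. At wait we set $v_t=0$.

\paragraph{Design}
We now call the planner on the blocks with a new bonus. Each cell has a matrix $Q_c$, initially $0$. Put $\lambda=1/(JB^2)$, $K=\lceil C\ell\rceil$ and $\alpha=1/(Cd^2J^2K)$. For a subset $\C$ of a family, let
\[
\Sigma_\C=\lambda I_d+\sum_{c\in\C}Q_c,\qquad \Sigma_c=\Sigma_{\{c\}}.
\]
These matrices are frozen during an episode. A step $(t,z)\in c$ receives the largest weight $\omega$ satisfying
\begin{equation}\label{eq:weights}
\omega\le\min\Big\{\frac1{v_t(z)},\ \frac{\alpha}{\|\phi(z)\|_{\Sigma_c^{-1}}}\Big\},\qquad
\text{the episode's running sum of }\omega\|\phi\|^2_{\Sigma_c^{-1}}\text{ in $c$ is at most }\alpha .
\end{equation}
After the episode, we add to $Q_c$ the matrix $X_c=\sum\omega\phi\phi^\top$, summed over its steps in $c$. Note that $X_c\preceq\alpha\Sigma_c$.

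Let $\C_1,\dots,\C_K$ be independent random subsets of the family of $c$, each containing every cell independently with probability $R/64$. We never draw these subsets. We only average over them, and write $\E_\C$ for this average. The bonus is
\[
u_t(z)=\sum_{c\ni(t,z)}\sqrt{R_c\,\lev_c(z)},\qquad
\lev_c(z)=\E_\C\|\phi(z)\|^2_{(Q_c+\Gamma)^{-1}},\qquad
\Gamma=\Big(\sum_{j=1}^K\Sigma_{\C_j}^{-1}\Big)^{-1}.
\]

\paragraph{Sampler}
The sampler plays $N$ independent episodes with one non-reactive policy, the uniform mixture of the design's policies $\pi^1,\dots,\pi^N$. It assigns weights by \eqref{eq:weights} using the final matrices $Q_c$. For a target $g(\mathsf r,s')$, define
\[
\wh w_\C(g)=(\Sigma'_\C)^{-1}\sum\omega\phi\,g,\qquad \Sigma'_\C=\lambda I_d+\sum\omega\phi\phi^\top,
\]
where the sums run over the sampler's steps in the cells of $\C$.

Let $\chi_j(s')$ indicate that $j$ is the first index with $s'\notin\bigcup_{c'\in\C_j}S_{c'}$. Such next states are rare in the data of $\C_j$, so those data measure their probabilities with little noise. Split $\phi(z)$ into
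\[
y_1=Q_c(Q_c+\Gamma)^{-1}\phi(z),\qquad y_2=\Gamma(Q_c+\Gamma)^{-1}\phi(z).
\]
With $\iota=\ln A+C\ell$, the estimate of $q_t(z)$ and its radius are
\begin{align*}
\wh q_t(z)&=\sum_{c\ni(t,z)}\E_\C\,\mathrm{clip}_{[0,2]}\Big(y_1^\top\wh w_{\{c\}}(F_{t,c})+\sum_{j=1}^Ky_2^\top\wh w_{\C_j}(F_{t,c}\chi_j)\Big),\\
\rad_t(z)&=C\sqrt{\iota K}\,u_t(z)+\frac1{NH}.
\end{align*}

\begin{algorithm}[H]
\caption{Complete procedure}\label{alg:main}
\begin{algorithmic}[1]
\STATE Run \textsc{Cover} on the epochs and on the blocks to obtain $\mathcal M$ and $\wh\M$
\STATE Run \textsc{Planner} on the blocks with bonus $u$
\STATE Run the sampler and compute $\wh q$
\STATE Run \textsc{Cover} with the single segment $[H]$, and let $\mathcal S_0$ be the set of states it visits
\STATE Choose $\wt\M\in\mathcal M$ with $|\wt q_t-\wh q_t|\le\rad_t$ for all $t$ and all real actions at the states in $\mathcal S_0$
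\RETURN the greedy policy $\wt\pi$ of $\wt\M$
\end{algorithmic}
\end{algorithm}
If a required model does not exist, the procedure returns an arbitrary policy.

\section{Main Result}
\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every stationary linear MDP as above. If $N\ge(d\ell)^C$, then Algorithm~\ref{alg:main} uses $5N$ episodes and, with probability at least $1-C\delta$,
\[
V_1(s_1)-V_1^{\wt\pi}(s_1)\le C\ell^6\sqrt{\frac{d\min\{d,\ln(2A)\}}{N}} .
\]
Hence $\wt O\big(d\min\{d,\ln(2A)\}/\epsilon^2+d^C\big)$ episodes suffice for an $\epsilon$-optimal policy, where $\wt O$ hides powers of $\ln(2dHB/(\epsilon\delta))$.
\end{theorem}

The matching lower bound is the standard one for contextual bandits. We include its proof in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $d\ge4$, $A\ge2$, $H\ge2$, $B\ge3\sqrt d$ and $N\ge d^2$. For any algorithm that uses $N$ episodes, there is an instance on which its suboptimality is $\gtrsim\sqrt{d\min\{d,\ln A\}/N}$ with probability at least $1/8$.
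\end{proposition}

\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
& Setting & Leading term\\
\midrule
\citet{zanette2021} & contextual bandit & $d\min\{d,\ln|\mathcal S\times\mathcal A|\}/\epsilon^2$\\
\citet{he2023} & time-varying MDP, rewards $\le1/H$ & $d^2H/\epsilon^2$\\
\citet{zhang2024} & stationary MDP & $d^{11}/\epsilon^2$\\
Theorem~\ref{thm:main}, Proposition~\ref{prop:lower} & stationary MDP & $d\min\{d,\ln A\}/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Episodes needed for an $\epsilon$-optimal policy, up to logarithms and lower-order terms. The first two algorithms run in polynomial time, and the last two do not.}
\end{table}

If instead each step can pay up to $1$, dividing the rewards by $H$ gives the leading term $dH^2\min\{d,\ln A\}/\epsilon^2$. The exponent in the burn-in is large, and we have not optimized it.

\section{Proof Sketch}
We state the main lemmas here and prove them in the appendix.

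\subsection{Coarse Uncertainty}
\begin{lemma}[Smoothness in Time]\label{lem:smooth}
Fix a model, a bonus $b$ that does not depend on time, and a function $Y_0$ with values in $[\eta,1]$, where $\eta>0$. Let $Y_{m+1}(s)=\max_a\min\{1,b(s,a)+PY_m(s,a)\}$. Then
\[
Y_m\le Y_{m+1}\le\eta^{-2d/(m+1)}\,Y_m .
\]
\end{lemma}
Thus a segment splits into $O(d\ell^2)$ intervals, on each of which values change by a constant factor. A small value function then has a small variance on all the data of its interval. This gives the planner an error of order $1/N$.

\begin{lemma}[Planner]\label{lem:planner}
Suppose there are $\nu$ segments, and the bonuses $b^k$ are constant in $t$ on each segment and nonincreasing in $k$. Suppose that they, and any extra test functions, lie in classes of size $D\ge1$ fixed before the call. With probability $1-O(\delta)$, the true model is always plausible and
\[
\W[b^{N+1}]\lesssim\frac1N\sum_{k=1}^N\min\Big\{1,\sum_tb^k_t(z_t^k)\Big\}+\frac{(\nu Dd\ell)^C}{N}.
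\]
For \textsc{Cover}, the bonus class has size $O(\nu d^2)$ and the first term is $O(\nu d\ell/N)$.
\end{lemma}

\begin{lemma}[Coarse Model]\label{lem:coarse}
Let $\psi(y)=y\ln y$. With probability $1-O(\delta)$, the true model is in $\mathcal M$, we have $\W[n]\le\p/N$, and every $\wt\M\in\mathcal M$ satisfies the following.
\begin{enumerate}
\item[(a)] Let $t$ lie in the epoch $G$ starting at $t_0$, and let each of $h,h'$ be at most $t_0+4|G|$ or infinite. Then
\[
|r-\wt r|+|(P-\wt P)\wt V_h|+\big|(P-\wt P)\psi(|\wt V_h-\wt V_{h'}|+1/J)\big|\le\p\sqrt N\,n_t .
\]
\item[(b)] $\W\big[|(P-\wt P)(\wt V_{t+1}-U_t)|\big]\lesssim1/\sqrt N$.
\end{enumerate}
\end{lemma}
From now on we condition on the first two calls and assume this event.

\subsection{Offline Uncertainty}
\begin{lemma}[Pieces]\label{lem:pieces}
For every $(t,z)$ with $z$ real, $\sum_{c\ni(t,z)}F_{t,c}=\mathsf r+U_t$. For every cell $c=(I,\rho,R)$, every $t\in I$ and every $(t',z')\in c$,
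\[
0\le F_{t,c}\le R,\qquad \mathrm{Var}(F_{t,c}\mid z')\lesssim R\,v_{t'}(z'),\qquad P(s'\notin S_c\mid z')\lesssim v_{t'}(z')/R .
\]
Each state is typical for at most $32/R$ cells of a family.
\end{lemma}

\begin{lemma}[Total Variance]\label{lem:budget}
For every policy and every $\kappa>0$,
\[
\E_\pi\min\Big\{1,\kappa\sum_tv_t(z_t)\Big\}\lesssim\kappa\ell^3+\p/N .
\]
\end{lemma}
The last claim of Lemma~\ref{lem:pieces} holds because a state can lose at most one unit of value in total. It lets us pool a fraction of order $R$ of the cells at a time. A family then has effective dimension $\wt O(d/R)$, however many cells it contains.

\begin{lemma}[Offline Uncertainty]\label{lem:offline}
With probability $1-O(\delta)$, the final design bonus satisfies $\W[u]\lesssim\ell^5\sqrt{d/N}$.
\end{lemma}

\subsection{Online Uncertainty}
The sampler's episodes are independent, so its covariance matrices are close to deterministic ones. The error in one direction is then essentially a scalar martingale. This is why the radius contains $\ln A$ in place of $d$.

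\begin{lemma}[Online Uncertainty]\label{lem:online}
There is an event $\mathcal E$ of probability $1-O(\delta)$ such that, for every fixed $t$ and real $z$,
\[
\Pr\big(\mathcal E\text{ and }|\wh q_t(z)-q_t(z)|>\rad_t(z)\big)\le\frac{\delta^2}{ANH^2B}.
\]
\end{lemma}
With infinitely many states, these intervals may fail somewhere. The last call to \textsc{Cover} ensures that checking them on $\mathcal S_0$ is enough. The first term of \eqref{eq:decomp} is then of order $\sqrt{\iota K}\,\W[u]$, and Lemma~\ref{lem:coarse}(b) bounds the second.

\section{Conclusion}
Up to logarithms and a burn-in polynomial in $d$, a stationary linear MDP of any horizon needs no more episodes than a linear contextual bandit with the same dimension and number of actions. We leave three questions open. Can this rate be attained in polynomial time? Does it extend to cumulative regret? Can the burn-in be removed?

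\appendix
\section{Proof of Theorem \ref{thm:main}}
Call a state $s$ \emph{bad} if $|\wh q_t(s,a)-q_t(s,a)|>\rad_t(s,a)$ for some $t$ and some real $a$. By Lemma~\ref{lem:online}, each fixed state is bad on $\mathcal E$ with probability at most $\delta^2/(NHB)$. Apply Markov's inequality to $\sum_{s\text{ bad}}\|\mu(s)\|$. With probability $1-O(\delta)$, the state $s_1$ is not bad and
\[
P(\text{bad}\mid z)\le\delta/(NH)\qquad\text{for every real }z.
\]
The last call then visits no bad state with probability $1-\delta$, so the true model is a valid choice in line 5.

For any model define
\[
f_{\wt\M}(s)=\min\Big\{1,\ NH\max_{t,\ a\text{ real}}\big(|\wt q_t-\wh q_t|-\rad_t\big)_+(s,a)\Big\}.
\]
The functions $\wh q$ and $\rad$ are fixed before the last call. The model enters only through one vector of norm at most $2B$ per block. So the $f_{\wt\M}$ form a class of size $\p$, and we take them as the extra test functions of the last call. By Lemma~\ref{lem:planner}, the final bonus $n''$ of that call has $\W[n'']\le\p/N$.

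For the chosen model, $f=f_{\wt\M}$ vanishes on $\mathcal S_0$. Write $Pf=\phi^\top w$ at real actions, with $\|w\|\le B$. Test (T1) for the true model gives $\|w\|_{\Lambda_{[H]}}\le\beta+1$. Hence $Pf\le\p\,n''$ at real actions.

Let $\mathcal X$ be the set of states that are bad or have $f=1$. It does not contain $s_1$, and it can only be entered by a real action. Stop just before the running sum of $n''$ reaches $1$. The left inequality in \eqref{eq:W} then shows that every policy visits $\mathcal X$ with probability at most
\[
\W[n'']+\p\,\W[n'']+\delta/N\le\p/N .
\]
Outside $\mathcal X$ we have $|q_t-\wt q_t|\le2\rad_t+1/(NH)$. Subadditivity, the right inequality in \eqref{eq:W} and Lemma~\ref{lem:offline} give
\[
\W\big[|q_t-\wt q_t|\big]\lesssim\sqrt{\iota K}\,\W[u]+\p/N\lesssim\ell^5\sqrt{\iota Kd/N}.
\]
Finally, $K\lesssim\ell$ and $\iota\lesssim\ell\min\{d,\ln(2A)\}$. The theorem follows from \eqref{eq:decomp} and Lemma~\ref{lem:coarse}(b). \qed

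\section{Linear Regression and Plausible Models}\label{app:reg}
\subsection{The Weighted Covariance}
Index the real transitions at times in $T$ by $i$. Let $\Lambda_i$ be the matrix after transition $i$, and let $\varpi_i=1/\|\phi_i\|_{\Lambda_{i-1}^{-1}}$ be the weight in \eqref{eq:lewis}. Real actions have $\phi\ne0$, because their transition probabilities sum to one.

Since $\|\varpi_i\phi_i\|\le\|\Lambda_{i-1}\|^{1/2}$, we have $\|\Lambda_T\|^{1/2}\le1+NH$. Each update multiplies the determinant by $1+\|\phi_i\|_{\Lambda_{i-1}^{-1}}$. Therefore
\begin{equation}\label{eq:pot}
\sum_i\min\{1,\|\phi_i\|_{\Lambda_{i-1}^{-1}}\}\lesssim d\ell,\qquad
\sum_k\min\Big\{1,\sum_{t\in T}\|\phi(z_t^k)\|_{(\Lambda_T^k)^{-1}}\Big\}\lesssim d\ell,
\end{equation}
where $\Lambda^k_T$ is the matrix before episode $k$. For the second bound, only $O(d\ell)$ episodes double the determinant, and during the others the matrix stays below $2\Lambda_T^k$.

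\subsection{The Tests}
Let $\mathcal V$ consist of $0$, all $\wt V_h$, and all $\wt W_t[b]$ with terminal value $1/N$. Here the model is arbitrary and $b$ ranges over the bonus class.

By monotonicity in time, $\wt V_h$ has the form $\max_{a\text{ real}}\min\{1,\phi^\top w\}$ with $\|w\|\le2B$. Similarly, $\wt W_t[b]$ is the maximum of $1/N$ and of one function $\max_{a\text{ real}}\min\{1,b+\phi^\top w\}$ for each remaining segment. Thus $\mathcal V$ has size $O(\nu d+D)$.

Let $\mathcal F$ consist of $f-g$ and $\psi(|f-g|+1/J)$ for $f,g\in\mathcal V$, together with any extra test functions. Only the last call has extra functions. As $J\le N$, the class $\mathcal F$ also has size $O(\nu d+D)$. Put $\beta=C(\nu d+D)\ell$.

For episode $m$ and a model $\wt\M$, define
\begin{gather*}
\QV^m_T(f)=\sum_{t\in T}\big(f(s^m_{t+1})-f(s^m_t)\big)^2,\qquad
M^m_T(f)=\max_{t\in T\cup(T+1)}|f(s^m_t)|,\\
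\Dr^m_T(f)=\sum_{t\in T}\big(\wt Pf(z^m_t)-f(s^m_t)\big)_+ .
\end{gather*}
Let $\QV_T=\sum_{m\le k}\QV_T^m$. The model is plausible after $k$ episodes if the following hold for every interval $T$.
\begin{enumerate}
\item[(T1)] For every $f\in\mathcal F$,
\[
\Big\|\sum_i\varpi_i\phi_i\big(f(s_i')-\wt Pf(z_i)\big)\Big\|_{\Lambda_T^{-1}}\le\sqrt{\beta\,\QV_T(f)}+\beta .
\]
Also $\big\|\sum_i\varpi_i\phi_i(\mathsf r_i-\wt r(z_i))\big\|_{\Lambda_T^{-1}}\le\beta\sqrt N$.
\item[(T2)] For all $f,g\in\mathcal V$ and $m\le k$,
\[
\QV^m_T(f-g)\le\beta\big(M^m_T(f-g)+1/N\big)\big(1+\Dr^m_T(f)+\Dr^m_T(g)\big).
\]
\item[(T3)] For all $f,g\in\mathcal V$,
\[
\sum_{m\le k}M^m_T(f-g)\le2k\sup_\pi\wt\E_\pi M_T(f-g)+\beta .
\]
\end{enumerate}

\begin{lemma}[Validity of the Tests]\label{lem:tests}
With probability $1-O(\delta)$, the true model is plausible for all $k\le N$.
\end{lemma}
\begin{proof}
We prove each inequality for fixed parameters with failure probability $e^{-x}$. We then take a union bound over $k$, $T$ and nets at scale $e^{-C\ell}$, so that $x\lesssim(\nu d+D)\ell$. All sums involved are $e^{O(\ell)}$-Lipschitz in the parameters. We use $e^{y-y^2}\le1+y$ for $|y|\le1/2$.

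\emph{(T1).} Fix $f$ and a vector $w$ with $\|w\|\le B$. Let $a_i$ be $\varpi_i\phi_i^\top w$ clipped to $[-1,1]$, and let $Y_i=a_i(f(s_i')-f(s_i))\in[-4,4]$. For $0<\gamma\le1/8$ we have $\E_ie^{\gamma Y_i-\gamma^2Y_i^2}\le e^{\gamma\E_iY_i}$. Hence, with probability $1-e^{-x}$,
\[
\sum_ia_i\big(f(s'_i)-Pf(z_i)\big)\le\gamma\,\QV_T(f)+x/\gamma .
\]
Take a union bound over $O(\ell)$ dyadic values of $\gamma$ and optimize. If $\|w\|_{\Lambda_T}\le1$, then $\|w\|\le B$ and $|\varpi_i\phi_i^\top w|\le\|w\|_{\Lambda_{i-1}}\le1$, so clipping is inactive. Maximizing over such $w$ proves the first bound.

The same argument applies to rewards, with $\sum_i\mathsf r_i^2$ in place of $\QV_T$. From any point of an episode, the chance of collecting $2$ more units of reward is at most $1/2$. So an episode's reward reaches $3j$ with probability at most $2^{-j}$. Thus $\sum_i\mathsf r_i^2\lesssim N\ell$ with probability $1-\delta$.

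\emph{(T2).} Fix $f\in\mathcal V$ and a function $y$ with values in $[-1,1]$. Write $f_t=f(s_t)$ and $\xi_t=f_{t+1}-f_t$, and put
\[
Z_t=y(s_t)\xi_t+(3f_{t+1}-f_{t+1}^2)-(3f_t-f_t^2)=c_t\xi_t-\xi_t^2,\qquad c_t=y(s_t)+3-2f_t\in[0,4].
\]
Then $e^{Z_t/16}\le1+c_t\xi_t/16$, whose conditional mean is at most $\exp((\E_t\xi_t)_+/4)$. So, with probability $1-e^{-x}$,
\begin{equation}\label{eq:transform}
\sum_{t\in T}y(s_t)\xi_t\le2+4\Dr_T(f)+16x .
\end{equation}
Now let $F=f-g$ and $\bar m=M_T(F)+1/N$. Expanding squares gives
\[
\QV_T(F)\le M_T(F)^2-2\sum_{t\in T}F(s_t)\big(F(s_{t+1})-F(s_t)\big).
\]
Apply \eqref{eq:transform} to $f$ with $y=-\mathrm{clip}_{[-1,1]}(F/\bar m)$, and to $g$ with the opposite sign. The value $\bar m\in[1/N,2]$ is one more parameter of the net.

\emph{(T3).} This is Lemma~\ref{lem:helper}(i).
\end{proof}

On this event, subtract (T1) for the true model from (T1) for a plausible one. The regularizer contributes $O(1)$, so for all $f\in\mathcal F$ and all $z$,
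\begin{equation}\label{eq:reg}
\begin{split}
|(P-\wt P)f(z)|&\lesssim\big(\sqrt{\beta\,\QV_T(f)}+\beta\big)\|\phi(z)\|_{\Lambda_T^{-1}},\\
|(r-\wt r)(z)|&\lesssim\beta\sqrt N\,\|\phi(z)\|_{\Lambda_T^{-1}}.
\end{split}
\end{equation}

\section{Bounding the Coarse Uncertainty}\label{app:coarse}
\subsection{Proof of Lemma \ref{lem:smooth}}
Waiting gives $Y_{m+1}\ge Y_m$. The backup is monotone, and multiplying its argument by $\kappa\ge1$ multiplies its value by at most $\kappa$. So $\kappa_m=\sup_sY_{m+1}(s)/Y_m(s)$ is nonincreasing, and $\kappa_0\le1/\eta$. Write $PY_m(z)=\phi(z)^\top w_m$ for real $z$. For $m\ge1$,
\[
\kappa_m\le\sup_{z\text{ real}}\frac{\phi(z)^\top w_m}{\phi(z)^\top w_{m-1}} .
\]

Let $\mathcal K$ be the closed convex cone generated by the real features. Consider its classical characteristic function $\Phi(w)=\int_{\mathcal K}e^{-x^\top w}dx$, with Lebesgue measure on the span of $\mathcal K$. For $x\in\mathcal K$,
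\[
\eta\|x\|\le x^\top w_0\le x^\top w_{m-1}\le x^\top w_m\le x^\top w_0/\eta .
\]
Hence $0<\Phi(w_m)<\infty$ and $\Phi(w_m)\ge\eta^d\Phi(w_0)$, and $\mathcal K$ contains no line.

Fix a real $z$. A line parallel to $\phi(z)$ meets $\mathcal K$ either not at all or in a half-line $x_0+\mathbb R_+\phi(z)$. The integral over that half-line is proportional to $e^{-x_0^\top w}/\phi(z)^\top w$. Since $x_0\in\mathcal K$, Fubini's theorem gives
\[
\Phi(w_m)\le\Phi(w_{m-1})\,\frac{\phi(z)^\top w_{m-1}}{\phi(z)^\top w_m}.
\]
So $\kappa_m\le\Phi(w_{m-1})/\Phi(w_m)$. Multiplying these bounds yields $\kappa_m^m\le\kappa_1\cdots\kappa_m\le\eta^{-d}$, and $d/m\le2d/(m+1)$. \qed

\medskip
Changing the terminal value from $0$ to $\eta=1/(NH)$ raises each value by at most $\eta$. So in every model, for the epoch $G$ starting at $t_0$,
\begin{equation}\label{eq:add}
0\le V_{h-1}-V_h\lesssim d\ell/|G|\qquad\text{for all }h\le t_0+4|G| .
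\end{equation}
Indeed, this is trivial if $|G|=1$, and otherwise $H+1-h\ge4|G|$.

\subsection{Proof of Lemma \ref{lem:planner}}
Work on the event of Lemma~\ref{lem:tests}. Let $m(t)$ be the number of steps from $t$ to the end of its segment, inclusive. Working backwards, cut each segment into $O(d\ell^2)$ intervals $T$, each of which is a singleton or has $|T|\le\min_{t\in T}m(t)/(2d\ell)$. Let $T(t)$ be the interval containing $t$.

Fix an episode $k$. Let $\wt W$ be the values of the chosen model, and let $x=\wt W_1(s_1)\ge1/N$. For $t\in T$, Lemma~\ref{lem:smooth} gives
\[
\wt W_{t+1}\le e\,\wt W_{t'}\quad\text{for all }t'\in T\cup(T+1),\qquad \|\wt W_t-\wt W_{t+1}\|_\infty\le1/|T| .
\]
For singletons, both statements are immediate.

Since $\wt P\wt W_{t+1}(s,a)\le\wt W_t(s)$, the drift in the chosen model satisfies $\Dr^m_T(\wt W_{t+1})\le1$. In that model $\wt W_t(s_t)$ is a supermartingale, so Lemma~\ref{lem:helper}(ii) gives $\wt\E_\pi M_T(\wt W_{t+1})\lesssim\ell x$. Tests (T2) and (T3) now yield $\QV_T(\wt W_{t+1})\lesssim\beta(N\ell x+\beta)$. By \eqref{eq:reg},
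\[
|(P-\wt P)\wt W_{t+1}(z)|\lesssim\big(\beta\sqrt{N\ell x}+\beta^{3/2}\big)\|\phi(z)\|_{(\Lambda^k_{T(t)})^{-1}} .
\]

Let $a_k$ and $y_k$ be the conditional means, in the true MDP under $\pi^k$, of
\[
\min\Big\{1,\sum_tb_t^k(z_t)\Big\}\qquad\text{and}\qquad\min\Big\{1,\sum_t\|\phi(z_t)\|_{(\Lambda^k_{T(t)})^{-1}}\Big\}.
\]
Telescope $\wt W_t(s_t)\le b^k_t(z_t)+\wt P\wt W_{t+1}(z_t)$ along the true trajectory. Stop just before either running sum reaches $1$, and use $\wt W\le1$ there. This gives
\[
x\lesssim\frac1N+a_k+\big(\beta\sqrt{N\ell x}+\beta^{3/2}\big)y_k,
\qquad\text{hence}\qquad
x\lesssim\frac1N+a_k+\beta^2\ell Ny_k^2+\beta^{3/2}y_k .
\]

By Lemma~\ref{lem:helper}(i) and \eqref{eq:pot}, with probability $1-O(\delta)$ we have $\sum_ky_k\lesssim\nu d^2\ell^3$, and $\sum_ka_k$ is at most twice its realized counterpart plus $O(\ell)$. For some $k$, both $a_k$ and $y_k$ are at most three times their averages. For that $k$, plausibility of the true model gives $\W[b^{N+1}]\le\W[b^k]\le x+1/N$, which proves the bound.

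For \textsc{Cover}, the bonus is determined by $\nu$ matrices $\Lambda_T^{-1}\preceq B^2I_d$, and \eqref{eq:pot} bounds the realized sum. \qed

\subsection{Proof of Lemma \ref{lem:coarse}}
Apply Lemma~\ref{lem:planner} to both calls. Let $\p_0$ be a power of $d\ell$ large enough for the bounds below that come from the first call. That call has $O(\ell)$ segments, so $\p_0$ does not depend on $J$. Choose $J$ to be a power of two in $[\p_0^4,2\p_0^4]$. Then
\[
\W[n]\le\p_0/N,\qquad \W[n']\le\p/N .
\]

\emph{Part (a).} By \eqref{eq:add}, the drift of $\wt V_h$ on $G$ in its own model is $O(d\ell)$. So (T2) gives $\QV_G(\wt V_h)\le\p N$. The function $\psi$ is $O(\ell)$-Lipschitz on $[1/J,2]$, so the same bound holds for $\psi(|\wt V_h-\wt V_{h'}|+1/J)$. Now apply \eqref{eq:reg}. The same proof, applied to a block in the second call, gives (a) with $n'$ in place of $n$.

\emph{Part (b).} Let $t$ lie in the block $I\subseteq G$. The reference $U_t$ is an average of functions $\wh V_h$ with $\max I+1\le h\le t+3|I|$. It suffices to bound, uniformly over these $h$, the errors on
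\[
f_1=\wt V_{t+1}-\wt V_h\qquad\text{and}\qquad f_2=\wt V_h-\wh V_h .
\]

If $|I|=1$, then $h=t+1$ and $f_1=0$. Otherwise $|I|=|G|/J$, and \eqref{eq:add} gives $\|f_1\|_\infty\lesssim d\ell/J$. In the first call, (T2) gives $\QV_G(f_1)\lesssim\beta d\ell(Nd\ell/J+1)$. By \eqref{eq:reg},
\begin{equation}\label{eq:f1}
|(P-\wt P)f_1|\le\p_0\big(\sqrt{N/J}+1\big)n_t .
\end{equation}

For $f_2$, let $Z_t=W_t[\p\sqrt Nn]$ in the true MDP, so that $Z_1(s_1)\le\p/\sqrt N$. Part (a) and backward induction give $|\wt V_t-V_t|\le Z_t$ and $|\wh V_t-V_t|\le Z_t$ for all $t\ge1$, where $Z_t=0$ for $t>H$.

Since $h\ge\max I+1$, we get $|f_2|\le2Z_{t'}$ for every $t'\in I\cup(I+1)$. Lemma~\ref{lem:helper}(ii) and test (T3) for the true model in the second call yield
\[
\sum_mM_I^m(f_2)\le\p\sqrt N .
\]

In the true model, by \eqref{eq:add} and part (a) for $n'$,
\[
\Dr_I^m(\wt V_h)+\Dr_I^m(\wh V_h)\lesssim d\ell+\sum_{t\in I}\min\{1,\p\sqrt N\,n'_t(z_t^m)\}.
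\]
By \eqref{eq:pot}, the last sums add up to at most $\p\sqrt N$ over all episodes. Test (T2) for the true model therefore gives $\QV_I(f_2)\le\p\sqrt N$. By \eqref{eq:reg},
\begin{equation}\label{eq:f2}
|(P-\wt P)f_2|\le\p N^{1/4}n'_t .
\end{equation}
Applying $\W$ to \eqref{eq:f1} and \eqref{eq:f2} gives the bound $\p_0^2/\sqrt{JN}+\p N^{-3/4}\lesssim1/\sqrt N$. \qed

\section{Bounding the Variance}
\subsection{Proof of Lemma \ref{lem:pieces}}
The values $\wh V_h$ decrease in $h$. Comparing the averaging windows shows that, for dyadic $I\subseteq I'$,
\begin{equation}\label{eq:nest}
0\le L_I-L_{I'}\le E_{I'}-1/J,\qquad E_I\le E_{I'} .
\end{equation}
These also hold for $I'=G^+$. In particular, every pair $(t,z)$ with $z$ real lies in exactly one cell for each dyadic $I\ni t$.

Along these cells, the level $R$ of $I$ is the level $\rho$ of $I^+$. So the pieces telescope to $\mathsf r+\min\{U_t,2\}=\mathsf r+U_t$. The range of $F_{t,c}$ follows from \eqref{eq:nest} and $\rho\le R$, noting that $R=2$ when $I=G$.

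The functions $E_I$ for the intervals of one length in $G$ sum to at most $3+1$, by telescoping. So at any state at most $16/R$ of them reach $R/4$. Each interval has two children, which proves the last claim.

For the variance bounds, note that $\kl(y,m)=\psi(y)-\psi(m)-\psi'(m)(y-m)$. Lemma~\ref{lem:coarse}(a) thus gives, for every atom $g_0$ and every $m\in[1/J,2]$,
\begin{equation}\label{eq:klerr}
|(P-\wh P)\kl(g_0,m)|\le\p\sqrt N\,n_t .
\end{equation}
The function $\kl$ is jointly convex. So, for $\p_1$ large enough and $(t',z')\in c$,
\begin{equation}\label{eq:klv}
r(z')\le v_{t'}(z'),\qquad P\big[\kl(g,\wh Pg(z'))\big](z')\le v_{t'}(z')\quad\text{for }g\in\{\Delta_I,E_I,E_{I^+}\}.
\end{equation}

By \eqref{eq:nest}, each of these three functions has $\wh Pg(z')\le R$. For $0<m\le R$, the inequality $\kl(y,m)\ge(y-m)^2/(2\max\{y,m\})$ implies
\begin{equation}\label{eq:klmin}
\min\{R,|y-m|\}^2\le4R\,\kl(y,m).
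\end{equation}

Let $F$ be $F_{t,c}$ without its reward term. Then
\[
F=\Delta_I-1/J-(U_t-L_{I^+}-R)_++(U_t-L_I-\rho)_+ .
\]
By \eqref{eq:nest} and the definition of the cell, the two positive parts are at most $|E_{I^+}-\wh PE_{I^+}(z')|$ and $|E_I-\wh PE_I(z')|$. Both $F$ and the constant $m_0=\wh P\Delta_I(z')-1/J$ lie in $[0,R]$. Hence
\[
|F-m_0|\le\sum_{g\in\{\Delta_I,E_I,E_{I^+}\}}\min\{R,|g-\wh Pg(z')|\}.
\]
Now \eqref{eq:klv} and \eqref{eq:klmin} give $\E[(F-m_0)^2\mid z']\lesssim Rv_{t'}(z')$. The reward term is present only when $R=2$, and $\E[\mathsf r^2\mid z']\le r(z')$. This proves the variance bound.

Finally, $\wh PE_{I^+}(z')>R/2$, so $|E_{I^+}-\wh PE_{I^+}(z')|>R/4$ outside $S_c$. Markov's inequality with \eqref{eq:klv} and \eqref{eq:klmin} bounds $P(s'\notin S_c\mid z')$. \qed

\subsection{Proof of Lemma \ref{lem:budget}}
Let $\tau$ be the first $t$ with $\sum_{t'\le t}n_{t'}(z_{t'})\ge1$, or $H+1$ if there is none. By \eqref{eq:W}, both $\Pr(\tau\le H)$ and $\E\sum_{t<\tau}n_t$ are at most $\p/N$. So it suffices to show
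\[
\E\sum_{t<\tau}v_t(z_t)\lesssim\ell^3 .
\]

Every term of the form $\p\sqrt Nn_t$ contributes at most $1$ to this expectation. So do $1/H$ and $r$, and $\wh r\le r+\p\sqrt Nn_t$. Let $\mathrm{Ent}(g_0\mid z)=P\psi(g_0)(z)-\psi(Pg_0(z))\ge0$. The mean minimizes $m\mapsto\wh P\kl(g_0,m)$, so \eqref{eq:klerr} gives
\[
\wh P\big[\kl(g_0,\wh Pg_0(z))\big](z)\le\wh P\big[\kl(g_0,Pg_0(z))\big](z)\le\mathrm{Ent}(g_0\mid z)+\p\sqrt Nn_t(z).
\]
It remains to sum the entropies of the atoms.

Fix an epoch $G$ and shifts $j\le j'$ in $[-3|G|,3|G|]$, allowing also $j'=\infty$. Put
\[
Z_t=\wh V_{t+j}(s_t),\qquad Z'_t=\wh V_{t+j'}(s_t),\qquad Y_t=Z_t-Z_t'+1/J\in[1/J,2].
\]
Let $\E_t$ condition on the history through $z_t$, and let the sums below run over $t\in G$ with $t<\tau$.

Since $\wh P\wh V_{h+1}(s,a)\le\wh V_h(s)$, Lemma~\ref{lem:coarse}(a) gives $\E_tZ_{t+1}\le Z_t+\p\sqrt Nn_t(z_t)$. As $Z_t\in[0,1]$, it follows that $\E\sum_t|\E_tZ_{t+1}-Z_t|\le3$. The same holds for $Z'$. Because $\psi$ is bounded and $O(\ell)$-Lipschitz on $[1/J,2]$,
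\begin{equation}\label{eq:ent}
\E\sum_t\big(\E_t\psi(Y_{t+1})-\psi(\E_tY_{t+1})\big)
\le\E\sum_t\big(\psi(Y_{t+1})-\psi(Y_t)\big)+C\ell\,\E\sum_t|\E_tY_{t+1}-Y_t|\lesssim\ell .
\end{equation}

Now fix a dyadic length $l$, and let $I\ni t$ have that length. Each atom of $E_I$, and of $\Delta_I$ when $I\ne G$, has weight at most $1/l^2$. It equals $\wh V_{t+1+j}-\wh V_{t+1+j'}+1/J$ for shifts with $|j|,|j'|\le\min\{6l,3|G|\}$. This range contains $O(l^2)$ pairs and does not depend on $t$. For $\Delta_G$ there are $O(l)$ pairs $(j,\infty)$, each of weight at most $1/l$.

Entropies are nonnegative, so we may sum \eqref{eq:ent} over the whole range. Each length in each epoch thus contributes $O(\ell)$. There are $O(\ell)$ lengths and $O(\ell)$ epochs. \qed

\section{Bounding the Offline Uncertainty}
A superscript $k$ refers to the matrices before episode $k$ of the design, and $X_c^k=Q_c^{k+1}-Q_c^k$. Weights are at most $H$, so $\|\Sigma_\C\|\le\lambda+NH^2$ and $\ln\det(\Sigma_\C/\lambda)\lesssim d\ell$.

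\begin{lemma}[Pooled Elliptical Potential]\label{lem:pool}
For every family and every realization of the episodes,
\[
\sum_k\sum_c\E_\C\tr\big((Q_c^k+\Gamma^k)^{-1}X_c^k\big)\lesssim Kd\ell/R .
\]
\end{lemma}
\begin{proof}
For positive semidefinite $Y_1,\dots,Y_K$, let
\[
\Psi=\sum_j\ln\det(I_d+Y_j)-\ln\det\Big(I_d+\sum_jY_j\Big).
\]
Its gradient in $Y_j$ is $(I_d+Y_j)^{-1}-(I_d+\sum_iY_i)^{-1}\succeq0$. So $\Psi$ is nondecreasing in each $Y_j$, and $\Psi\ge0$.

Fix $c$ and the subsets, and take $Y_j=Q_c^{1/2}\Sigma_{\C_j}^{-1}Q_c^{1/2}$. Initially $\Psi=0$. In each episode, first update the argument $Q_c$ with the $\Sigma_{\C_j}$ held fixed, and then update the $\Sigma_{\C_j}$. The second kind of update cannot increase $\Psi$, so the changes from the first kind have a nonnegative sum. That is,
\[
\sum_k\ln\frac{\det(Q_c^{k+1}+\Gamma^k)}{\det(Q_c^k+\Gamma^k)}
\le\sum_j\sum_k\ln\frac{\det(Q_c^{k+1}+\Sigma^k_{\C_j})}{\det(Q_c^k+\Sigma^k_{\C_j})}
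\le\sum_j\sum_k\tr\big((\Sigma^k_{\C_j\cup\{c\}})^{-1}X_c^k\big).
\]
Since $Q_c+\Gamma\succeq\Sigma_c/K$, we have $\tr((Q_c^k+\Gamma^k)^{-1}X_c^k)\le K\alpha\le1$. This trace is therefore at most twice the corresponding logarithm on the left.

The episodes do not depend on the subsets. The law of $\C_j\cup\{c\}$ is the law of $\C_j$ given $c\in\C_j$, an event of probability $R/64$. Hence
\[
\sum_c\sum_k\E_\C\tr\big((\Sigma^k_{\C_j\cup\{c\}})^{-1}X_c^k\big)
=\frac{64}R\,\E_\C\sum_k\tr\big((\Sigma_{\C_j}^k)^{-1}(\Sigma_{\C_j}^{k+1}-\Sigma_{\C_j}^k)\big)\lesssim\frac{d\ell}R .
\]
In the last step, each trace is at most $J\alpha\le1$, and so at most twice the increase of $\ln\det\Sigma_{\C_j}$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:offline}]
The bonus $u$ is constant in $t$ on blocks and decreases as the $Q_c$ grow. Each $\lev_c$ is an $e^{O(\ell)}$-Lipschitz function of these matrices, so the bonus class has size $\p$. By Lemma~\ref{lem:planner}, it is enough to bound the realized bonuses.

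Call an episode \emph{saturated} if the running sum in \eqref{eq:weights} reaches $\alpha$ in some cell. Then $\ln\det\Sigma_c$ grows by at least $\alpha/2$, so at most $\p$ episodes are saturated.

In the other episodes, each weight equals one of its two caps. Fix $\kappa>0$.
\begin{itemize}
\item If $\omega=1/v_t(z)$, then $\sqrt{R\,\lev_c(z)}\le\kappa v_t(z)+\omega R\,\lev_c(z)/\kappa$. By Lemma~\ref{lem:pool}, the terms $\omega R\,\lev_c$ sum to $O(d\ell^6)$ over all episodes and families.
\item Otherwise $\sqrt{R\,\lev_c(z)}\le\sqrt{2K}\,\|\phi(z)\|_{\Sigma_c^{-1}}=\sqrt{2K}\,\omega\|\phi(z)\|^2_{\Sigma_c^{-1}}/\alpha$. These terms sum to at most $\p$, because $\sum_k\tr((\Sigma_c^k)^{-1}X^k_c)\lesssim d\ell$ in each cell.
\end{itemize}
Each step lies in $O(\ell)$ cells. By Lemmas~\ref{lem:budget} and \ref{lem:helper}(i), with probability $1-O(\delta)$,
\begin{align*}
\sum_k\min\Big\{1,\sum_tu_t^k(z_t^k)\Big\}
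&\le\sum_k\min\Big\{1,C\ell\kappa\sum_tv_t(z_t^k)\Big\}+\frac{Cd\ell^6}\kappa+\p\\
&\lesssim N\kappa\ell^4+\frac{d\ell^6}{\kappa}+\p .
\end{align*}
Take $\kappa=\ell\sqrt{d/N}$.
\end{proof}

\section{Relation Between the Planner and the Sampler}
Let $Q_c$ and $\Sigma_\C$ be the final matrices of the design. Let $Q_c'$ be the sampler's sum of $\omega\phi\phi^\top$ in $c$. Given the design, write $\overline Q_c=\E Q_c'$ and $\overline\Sigma_\C=\E\Sigma'_\C$.

\begin{lemma}[Covariance Matrices]\label{lem:cov}
On an event $\mathcal E$ of probability $1-O(\delta)$, every subset $\C$ of every family satisfies
\[
\Sigma_\C\preceq4\overline\Sigma_\C,\qquad \pm(\Sigma_\C'-\overline\Sigma_\C)\preceq\overline\Sigma_\C/(2\sqrt d).
\]
\end{lemma}
\begin{proof}
On a fixed trajectory, enlarging $\Sigma_c$ raises the caps in \eqref{eq:weights}. It also lowers the amount
\[
\min\big\{\|\phi\|^2_{\Sigma_c^{-1}}/v_t,\ \alpha\|\phi\|_{\Sigma_c^{-1}}\big\}
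\]
that a step at its cap adds to the running sum. So every weight can only increase. Consequently $\overline Q_c\succeq\sum_k\E_kX_c^k$, where $\E_k$ conditions on the design's first $k-1$ episodes.

Apply Lemma~\ref{lem:helper}(i) to $\min\{1,y^\top X_c^ky/\alpha\}$, for $y$ in an $e^{-C\ell}$-net of the ball of radius $\lambda^{-1/2}$. When $y^\top\Sigma_cy=1$, the cap is inactive on the realized matrices, since $X_c^k\preceq\alpha\Sigma_c$. With probability $1-O(\delta)$ we obtain, for all cells,
\[
Q_c\preceq2\overline Q_c+C\alpha d\ell\,\Sigma_c .
\]
Sum over $c\in\C$, using $\Sigma_c\preceq\Sigma_\C$ and $|\C|\le J$. The choice of $\alpha$ gives the first claim.

Now condition on the design. For $y^\top\overline\Sigma_cy=1$, the quantity $y^\top Q'_cy$ is a sum of independent variables in $[0,4\alpha]$ with total mean at most $1$. Lemma~\ref{lem:helper}(iii) and a $1/4$-net give, with probability $1-O(\delta)$ and for all cells,
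\[
\pm(Q_c'-\overline Q_c)\preceq C\sqrt{\alpha d\ell}\;\overline\Sigma_c .
\]
Summing over $c\in\C$ gives the second claim.
\end{proof}

\begin{lemma}[Regression in a Fixed Direction]\label{lem:fixed}
Condition on the design. Fix a subset $\C$ of a family with level $R$, a vector $y$, and a target $g\in[0,R]$. Suppose that $\E[g\mid z]=\phi(z)^\top w$ at real $z$, with $\|w\|\le2B$, and that $\mathrm{Var}(g\mid z)\lesssim Rv_t(z)$ on the cells of $\C$. Then, outside an event of probability $O(e^{-\iota})$, on $\mathcal E$,
\[
|y^\top(\wh w_\C(g)-w)|\lesssim\sqrt{R\iota}\,\|y\|_{\Sigma_\C^{-1}} .
\]
\end{lemma}
\begin{proof}
Drop the subscript $\C$. We have $\wh w-w=(\Sigma')^{-1}(\xi-\lambda w)$, where $\xi=\sum\omega\phi(g-\phi^\top w)$. Each weight is known before the outcome of its step, so $x^\top\xi$ is a martingale for every fixed $x$.

Suppose $\|x\|_{\overline\Sigma}=1$. By \eqref{eq:weights}, the increments are at most $R\alpha\|x\|_{\Sigma_c}\le2R\alpha$. Since $\omega v_t\le1$, the predictable variance is $\lesssim R\,x^\top\Sigma'x$, which is $\lesssim R$ on $\mathcal E$. Also $\alpha\sqrt{d+\iota}\lesssim1$.

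Apply Lemma~\ref{lem:helper}(iii) once in the direction $\overline\Sigma^{-1}y$ and once over a $1/2$-net of all directions. This gives
\[
|y^\top\overline\Sigma^{-1}\xi|\lesssim\sqrt{R\iota}\,\|y\|_{\overline\Sigma^{-1}},\qquad \|\xi\|_{\overline\Sigma^{-1}}\lesssim\sqrt{R(d+\iota)} .
\]
By Lemma~\ref{lem:cov}, replacing $\overline\Sigma^{-1}$ by $(\Sigma')^{-1}$ changes the first expression by at most
\[
d^{-1/2}\|y\|_{\overline\Sigma^{-1}}\|\xi\|_{\overline\Sigma^{-1}}\lesssim\sqrt{R\iota}\,\|y\|_{\overline\Sigma^{-1}} .
\]
The regularizer contributes at most $\sqrt\lambda\|w\|\,\|y\|_{(\Sigma')^{-1}}\lesssim\sqrt R\,\|y\|_{\overline\Sigma^{-1}}$, because $R\ge1/J$. Finally, $\|y\|_{\overline\Sigma^{-1}}\le2\|y\|_{\Sigma^{-1}}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:online}]
Fix $(t,z)$, a cell $c$ containing it, and the subsets. Write $F=F_{t,c}$ and $\chi_0=1-\sum_{j=1}^K\chi_j$. For a function $g$ of the next state put $w(g)=\sum_{s'}g(s')\mu(s')$, and extend this linearly by $w(\mathsf r)=\theta$.

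If $F$ contains the reward, then $I=G$, every state is typical, and the $\chi_j$ are constants. So in all cases $w(F)$ and the $w(F\chi_j)$ are defined and have norm at most $2B$. Since $y_1+y_2=\phi(z)$,
\[
\E[F\mid z]=y_1^\top w(F)+\sum_{j=1}^Ky_2^\top w(F\chi_j)+y_2^\top w(F\chi_0).
\]

By Lemma~\ref{lem:pieces}, the target $F$ meets the variance condition of Lemma~\ref{lem:fixed} on $\{c\}$. For $c'\in\C_j$, the target $F\chi_j$ vanishes on $S_{c'}$. Its second moment at $(t',z')\in c'$ is thus at most
\[
R^2P(s'\notin S_{c'}\mid z')\lesssim Rv_{t'}(z').
\]
So Lemma~\ref{lem:fixed} applies to all $K+1$ regressions. With $x=(Q_c+\Gamma)^{-1}\phi(z)$,
\[
\|y_1\|^2_{\Sigma_c^{-1}}+\sum_j\|y_2\|^2_{\Sigma_{\C_j}^{-1}}\le x^\top Q_cx+x^\top\Gamma x=\|\phi(z)\|^2_{(Q_c+\Gamma)^{-1}} .
\]
If none of the regressions fails, the Cauchy--Schwarz inequality bounds the error of the clipped estimate by
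\[
C\sqrt{R\iota K}\,\|\phi(z)\|_{(Q_c+\Gamma)^{-1}}+\|y_2\|\,\|w(F\chi_0)\| .
\]
If one fails, the error is at most $2$.

Now average over the subsets and sum over the $O(\ell)$ cells. By Jensen's inequality, the first terms total at most $C\sqrt{\iota K}\,u_t(z)$.

A state is typical for at most $32/R$ cells, and each cell is included with probability $R/64$. So each $\C_j$ avoids all of them with probability at least $1/2$. Hence $\E_\C\chi_0(s')\le2^{-K}$ for every $s'$, and $\E_\C\|w(F\chi_0)\|\le2B\,2^{-K}$. Since $\|y_2\|\le1+NH^2/\lambda$, the choice of $K$ makes the second terms total at most $1/(2NH)$.

Finally, let $\zeta$ be the sum over the cells of the $\E_\C$-probability that some regression fails. By Fubini's theorem, $\E[\zeta\mathbf 1_{\mathcal E}]\lesssim\ell Ke^{-\iota}$. So on $\mathcal E$ we have $2\zeta\le1/(2NH)$, except with probability $O(NH\ell Ke^{-\iota})$. By the choice of $\iota$, this probability is at most $\delta^2/(ANH^2B)$.
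\end{proof}

\section{Hard Instance}\label{app:lower}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $k=\min\{\lfloor\log_2A\rfloor,d-3\}$, $m=\lfloor(d-3)/k\rfloor$ and $\gamma=\sqrt{m/N}/8$. Then $k\gamma\le1/4$.

The start state moves to a uniformly random context $j\in[m]$. There, action $a\in\{\pm1\}^k$ pays a Bernoulli reward with mean $1/2+\gamma\langle a,\vartheta_j\rangle$, where $\vartheta_j\in\{\pm1\}^k$, and leads to a sink. The start state and the sink pay nothing and have features $e_1$ and $e_2$. The pair $(j,a)$ has feature $(e_3+a^{(j)}/\sqrt k)/\sqrt2$, where $a^{(j)}$ places $a$ in the $j$th group of $k$ further coordinates. This is a model with $B\le3\sqrt d$.

Flipping one sign of $\vartheta$ changes the law of $N$ episodes by a KL divergence of at most $(N/m)\cdot64\gamma^2/3=1/3$. By Pinsker's inequality, the total variation distance is at most $1/2$. So for uniform $\vartheta$, the returned policy gets each sign wrong with probability at least $1/4$.

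The mean suboptimality is therefore at least $k\gamma/2$. It never exceeds $2k\gamma$, so for some $\vartheta$ it is at least $k\gamma/4$ with probability at least $1/8$. Finally, $k\gamma\gtrsim\sqrt{dk/N}$ and $k\gtrsim\min\{d,\ln A\}$.
\end{proof}

\section{Helper Lemmas}
\begin{lemma}[Scalar Inequalities]\label{lem:helper}
Let $\E_k$ denote expectation given the past.
\begin{enumerate}
\item[(i)] For finitely many adapted $\xi_k\in[0,1]$, with probability at least $1-2e^{-x}$,
\[
\sum_k\xi_k\le2\sum_k\E_k\xi_k+x\qquad\text{and}\qquad\sum_k\E_k\xi_k\le2\sum_k\xi_k+2x .
\]
\item[(ii)] A supermartingale with values in $[0,1]$ that starts at most at $x\in(0,1]$ has expected maximum at most $x(1+\ln(1/x))$.
\item[(iii)] \citep{freedman1975} Let $S$ be a sum of martingale differences bounded by $b$, with predictable variance $V$. For all $v,x>0$,
\[
\Pr\big(|S|>\sqrt{2vx}+bx\ \text{ and }\ V\le v\big)\le2e^{-x}.
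\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use $\E_ke^{\xi_k}\le e^{2\E_k\xi_k}$ and $\E_ke^{-\xi_k}\le e^{-\E_k\xi_k/2}$ with Markov's inequality. For (ii), integrate the maximal inequality $\Pr(\max\ge y)\le\min\{1,x/y\}$ over $y\in[0,1]$.
\end{proof}

\end{document}
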